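# Worst-Case Comparison of Fixed-Effects and Mixed-Effects Models in Longitudinal Cluster Randomized and Quasi-Experimental Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-effects analysis of a longitudinal cluster trial discards information if the trial is randomized, and a mixed-effects analysis is biased if the trial is confounded. This article determines how large each loss can be.

In a standard stepped-wedge trial with $J$ periods and constant or period-specific effects, fixed-effects generalized least squares has at most $2J/(J+1)$ times the variance of the best mixed-effects estimator. The bound is sharp and holds for every completely monotone correlation, a class containing the usual exchangeable and decay models. We also obtain the exact worst case for the unweighted fixed-effects estimator, which grows like $2J/5$.

Conversely, estimating the variance components keeps the bias of the usual mixed models bounded over all time-invariant confounders, however strong. For exchangeable and nested-exchangeable models in a stepped-wedge trial with $m$ clusters, we find the maximum bias in closed form. It is less than $\sqrt m/2$ fixed-effects standard errors. With a constant effect, $J\ge4$ and completely monotone correlation, the bound $2\sqrt m$ holds for every correctly specified covariance model with a free random intercept, including the unstructured model. In a parallel-with-baseline trial, the unstructured model has unbounded bias.

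## 1 Introduction

### 1.1 Choosing an analysis for a longitudinal cluster trial

Stepped-wedge (SW), parallel-with-baseline (PB) and crossover (XO) designs are used both in cluster randomized trials (CRTs) and in cluster quasi-experimental trials (CQTs). In each, the analyst must decide whether cluster intercepts are fixed or random. Under randomization, linear mixed-effects (ME) models are consistent for marginal estimands when the treatment effect structure is right (Wang et al., 2024). Lee and Li (2026) studied linear fixed-effects (FE) models in the same framework, and argued for them because they also tolerate time-invariant confounding.

Their recommendation draws on two comparisons made by simulation. The FE estimators were about as precise as the ME estimators in most randomized scenarios, whereas the ME estimators were biased in the confounded scenario. This raises a natural question: *what is the worst that can happen if the analyst picks the wrong model?*

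### 1.2 Earlier comparisons of fixed-effects and mixed-effects regression

Under exchangeable correlation, the ME estimator is a weighted average of within-cluster and between-cluster estimators (Maddala, 1971; Mundlak, 1978). Matthews and Forbes (2017) examined within-cluster and between-cluster information in SW designs, and Lee et al. (2022) examined the precision of FE analyses. For exchangeable correlation and a constant effect, the ratio $2J/(J+1)$ follows from known weights; see Halkiewicz and Alexeev (2026, Theorem 2). We know of no sharp bound covering correlations that decay over time (Kasza et al., 2019).

On the side of bias, it is known that ME models partly remove cluster-level confounding. Lockwood and McCaffrey (2007) call this bias compression, and Hazlett and Wainstein (2022) explain it by regularization. Li et al. (2020) give bias formulas for specified confounders, and Karl and Zimmerman (2021) give a diagnostic computed from a fitted model. These results concern a given confounder or a given fit. We instead take the supremum over all confounders, in the spirit of Huber (1964), and account for the response of the fitted covariance to the confounder.

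This article makes three contributions. First, we give sharp bounds on the efficiency loss of FE estimators over all completely monotone correlations. Second, we compute the maximum bias of the two mixed models considered by Lee and Li (2026). Third, we determine when bounded bias extends to other working covariances. One number, the largest ratio of between-cluster to within-cluster information, governs both the efficiency loss and the maximum bias.

## 2 Notation and Assumptions

There are $m$ clusters, each observed in $J$ periods with $n$ individuals per period. Cluster $i$ follows sequence $Z_i$, with treatment indicators $D_i\in\{0,1\}^J$. We consider three standard designs, each with equally likely sequences.

- **SW:** $Z_i\in\{2,\dots,J\}$ and $D_{ij}=1\{j\ge Z_i\}$, with $J\ge3$.
- **PB:** $D_i$ is $(0,1,\dots,1)^\top$ or $0$.
- **XO:** $J$ is even and $D_i$ is one of the two alternating sequences.

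The vector of cluster-period means is
$$Y_i=\beta_0+X_i\Delta+\alpha_i\mathbf 1+\epsilon_i. \tag{1}$$
Here $\beta_0$ contains unrestricted period effects, $X_i$ is a known function of $Z_i$, and $\alpha_i$ is an unmeasured time-invariant confounder. We drop the index $i$ in expectations.

**B1.** (*Sampling*) The triples $(Z_i,\alpha_i,\epsilon_i)$ are independent and identically distributed with finite second moments.

**B2.** (*Time-invariant confounding*) $E[\epsilon\mid Z,\alpha]=0$, and $\mathrm{Cov}(\epsilon\mid Z)=\Sigma$ is positive definite.

**B3.** (*No confounding*) $\alpha\equiv0$.

**B4.** (*Completely monotone correlation*) $\Sigma=\int_{[0,1]}R_r\,\mu(dr)$ for a finite nonnegative measure $\mu$, where $(R_r)_{jl}=r^{|j-l|}$ and $R_0=I$.

Assumptions B1 and B2 are maintained throughout. They leave the dependence between $\alpha$ and $Z$ unrestricted. Assumption B3 describes a CRT, whose ordinary random intercept is counted in $\epsilon$.

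We call a positive definite matrix of the form in B4 *completely monotone*. It is built from independent noise ($r=0$), a random intercept ($r=1$) and any number of autoregressive components. The exchangeable, nested-exchangeable, block-exchangeable, exponential decay and proportional decay models, with nonnegative components, all give cluster-period means of this form.

Write $\tilde X=X-E[X]$, with the same convention for other variables. Let $\Gamma=\mathrm{Cov}(D)$ and let $M$ be the centering matrix. With $\pi_j=E[D_j]$, put $\lambda_j=\Gamma_{jj}=\pi_j(1-\pi_j)$.

## 3 Treatment effect estimands and estimators

The matrix $X$ encodes the treatment effect structure, which we take to be correctly specified. The *constant* structure has $X=D$. The *period-specific* structure uses the columns of $\mathrm{diag}(D)$ with $\lambda_j>0$. Its estimands include the period-average treatment effect for the overlap population of Lee and Li (2026),
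$$\Delta^{P\text{-}ATO}=\sum_j\lambda_j\Delta_j\Big/\sum_j\lambda_j .$$
The *duration-specific* and *saturated* structures use indicators of exposure time, and of exposure time by period. Effects that cannot be separated from period effects are absorbed into $\beta_0$.

Define
$$u=\Sigma^{-1}\mathbf 1,\qquad s=\mathbf 1^\top u,\qquad W=\Sigma^{-1}-uu^\top/s .$$
The efficient ME estimator is generalized least squares (GLS) with weight $\Sigma^{-1}$. Adding cluster fixed intercepts replaces this weight by $W$. The matrix $W$ depends only on the covariance of within-cluster contrasts, so it can be estimated under confounding (Kiefer, 1980). Set
$$\mathcal I_{ME}=E[\tilde X^\top\Sigma^{-1}\tilde X],\qquad \mathcal I_{FE}=E[\tilde X^\top W\tilde X],\qquad \mathcal I_B=\mathcal I_{ME}-\mathcal I_{FE}.$$
We assume that $\mathcal I_{FE}$ is nonsingular, and define
$$\|b\|_{FE}=(b^\top\mathcal I_{FE}b)^{1/2},\qquad G=\max_{b\ne0}\frac{b^\top\mathcal I_Bb}{b^\top\mathcal I_{FE}b}.$$

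Under B3, the two estimators have asymptotic variances $\mathcal I_{ME}^{-1}/m$ and $\mathcal I_{FE}^{-1}/m$. Hence $1+G$ is the largest FE-to-ME variance ratio over all estimands $c^\top\Delta$. The norm measures bias: $\|b\|_{FE}\le x$ means that every $|c^\top b|$ is at most $x\sqrt m$ times the FE standard error of $c^\top\hat\Delta$.

## 4 Efficiency of the fixed-effects estimator under randomization

The key fact is that GLS estimates a cluster's level with U-shaped weights. These favor the first and last periods, where the SW sequences differ least.

**Lemma 1.** *Under B4, the off-diagonal entries of $\Sigma^{-1}$ are nonpositive. The sequence $u_1,\dots,u_J$ is nonnegative and convex, and $u_j=u_{J+1-j}$.*

The sign property belongs to discrete potential theory (Dellacherie et al., 2014). Nonnegativity of $u$ is known from Alfonsi et al. (2012), and Schied and Strehle (2019) established the U-shape in continuous time. Appendix A gives a direct proof.

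The FE estimator in the simulations of Lee and Li (2026) uses ordinary least squares (OLS). For a constant effect its asymptotic variance is $V_{OLS}/m$, where
$$V_{OLS}=\mathrm{tr}(M\Gamma M\Sigma)\big/\{\mathrm{tr}(M\Gamma)\}^2 .$$

**Theorem 1.** *Assume B1–B4.*

*(a) In a SW design with constant or period-specific effects,*
$$1+G\le\frac{2J}{J+1}.$$
*When $\Sigma=I$, this variance ratio is attained by the constant effect and by $\Delta^{P\text{-}ATO}$, respectively. If both analyses discard the last period, then $1+G\le2$.*

*(b) In a PB design with constant or period-specific effects, $1+G\le J$, with equality when $\Sigma=I$. In a XO design with a constant effect, $G=0$.*

*(c) In a SW design with a constant effect, the supremum over completely monotone $\Sigma$ of the OLS-to-ME variance ratio is*
$$\sup_\Sigma\ V_{OLS}\,\mathcal I_{ME}=\frac{2}{J+1}\max\Big\{J,\ \frac{J^2-2J+7}{5}\Big\}.$$

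Thus a weighted FE analysis of a SW-CRT asymptotically needs fewer than twice as many clusters as the best mixed model. The unweighted analysis has the same guarantee exactly when $J\le6$. In longer trials, failing to model serial correlation can cost more than fixing the intercepts.

Two examples with $J=3$ show the limits of part (a).

- A merely decreasing correlation is not enough. With lag-one correlation $\rho$ and lag-two correlation $0$, the variance ratio is $(3/2-2\rho)/(1-2\rho^2)$, which diverges as $\rho\uparrow2^{-1/2}$.
- Duration-specific effects can cost more. Let $\delta_j$ be the difference between the two sequences in period $j$, and let $\Sigma=I$. The ME and FE estimators of the effect at duration two are $\delta_2+\delta_3$ and $\delta_2+\delta_3-2\delta_1$, with variance ratio $3$.

## 5 Asymptotic bias of the mixed-effects estimator under confounding

We now drop B3. Consider Gaussian maximum likelihood with a working covariance $V$ ranging over a family $\mathcal V$ of positive definite matrices. At treatment coefficient $\Delta+b$, after profiling out the period effects, twice the expected negative log-likelihood is, up to a constant,
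$$Q(b,V)=\log\det V+\mathrm{tr}\{V^{-1}S(b)\},\qquad S(b)=\Sigma+\mathrm{Cov}(\alpha\mathbf 1-Xb). \tag{2}$$
We call $\underline b$ an *asymptotic bias* if $(\underline b,\underline V)$ is a global minimizer of $Q$ for some $\underline V\in\mathcal V$. Under uniqueness and the usual M-estimation conditions, the estimator converges to $\Delta+\underline b$ (White, 1982). The *maximum bias* is the supremum of $\|\underline b\|_{FE}$ over all confounders satisfying B1 and B2, with the design and $\Sigma$ held fixed.

With $V$ fixed, the bias is linear in the confounder. With $V$ estimated, a strong confounder inflates the intercept variance and pushes the fit toward the FE estimator. Any bias, however, also inflates the within-cluster variance, which pushes the other way. Theorem 2 resolves this competition.

To treat two models at once, let (1) describe $T\ge3$ measurements per cluster and take
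$$\mathcal V=\{\omega M+\theta(I-M):\ \theta\ge\omega>0\}. \tag{3}$$
Applied to individual outcomes ($T=nJ$), this is the exchangeable model of Hussey and Hughes (2007). Applied to cluster-period means ($T=J$), it is the nested-exchangeable model. The individual-level version of the latter also bounds $\omega$ from below. Confounding only raises the fitted $\omega$, so that bound has no effect if it has none under B3.

The true $\Sigma$ need not belong to (3). Put
$$\nu=T-1,\qquad \omega_0=\mathrm{tr}(M\Sigma)/\nu,\qquad \theta_0=\mathbf 1^\top\Sigma\mathbf 1/T .$$
In Theorem 2, the quantities of Section 3 are evaluated at $\omega_0M+\theta_0(I-M)$, which equals $\Sigma$ when the working model is correct.

**Theorem 2.** *Assume B1 and B2, use the working family (3), and suppose that $\theta_0\ge\omega_0$ and $G\le\nu$. Let $\gamma=(1-G/\nu)^{1/2}$.*

*(a) For every confounder, every asymptotic bias satisfies*
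$$\|\underline b\|_{FE}\le x^*:=\frac{\sqrt G}{1+\gamma}.$$

*(b) If $G\le4\gamma(1+\gamma)$, some confounder attains the bound, so the maximum bias equals $x^*$.*

*(c) In a SW design with constant or period-specific effects, $G=\frac{J-1}{J+1}\,\frac{\omega_0}{\theta_0}$ and both conditions on $G$ hold automatically. The maximum bias is then*
$$x^*\le\frac{\sqrt{J-1}}{\sqrt J+\sqrt{J+1}}<\frac12,$$
*and the first inequality is an equality when $T=J$ and $\theta_0=\omega_0$.*

For large $\nu$ we have $x^{*2}\approx G/4$. A mixed model that gains a fraction $G$ in precision under randomization therefore risks a squared bias of about $mG/4$ times the FE variance. In a PB design, $G=(J-1)\omega_0/\theta_0\le\nu$, so part (a) applies there too.

The most harmful confounder is of moderate size. In a SW design, the one constructed in the proof is proportional to the time spent under treatment. Its standard deviation is between $1$ and $1.5$ times that of the cluster's average error.

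The mechanism also has a finite-sample form, which needs no assumption about how the data arose.

**Proposition 1.** *Take any data from a SW design with equally many clusters per sequence, and fit constant or period-specific effects. Suppose that $\mathcal V$ consists of completely monotone matrices and is closed under adding $\tau^2\mathbf 1\mathbf 1^\top$. Let $(\hat\Delta_{ME},\hat V)$ be a maximum likelihood fit, and let $\hat\Delta_{FE}$ be the FE estimator with working covariance $\hat V$. Then, with the norm evaluated at $\hat V$,*
$$\|\hat\Delta_{ME}-\hat\Delta_{FE}\|_{FE}^2\le\frac{J-1}{J+1}.$$

## 6 Beyond the exchangeable working covariance

We return to cluster-period means. A richer working covariance has more ways to absorb a wrong treatment effect, so it may protect less against confounding. Whether it does depends on the design.

**Theorem 3.** *Assume B1 and B2.*

*(a) Suppose that $\mathcal V$ contains the family (3) and consists of completely monotone matrices. Then the maximum bias is finite for every design and treatment effect structure.*

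*(b) Consider a SW design with $J\ge4$ and a constant effect. Let $\mathcal V$ be any family containing $\{V_0+\tau^2\mathbf 1\mathbf 1^\top:\tau^2\ge0\}$ for some positive definite $V_0$. Then the maximum bias is finite. If one can take $V_0=\Sigma$ and B4 holds, then for every confounder*
$$\|\underline b\|_{FE}\le2 .$$

*(c) Let $\mathcal V$ be unstructured. Suppose that $\tilde Xb_0=\xi d$ for a coefficient vector $b_0$, a nondegenerate scalar variable $\xi$, and a fixed vector $d$ with $d^\top u\ne0$. Then the maximum bias is infinite.*

Part (a) covers the exponential decay model. The constant in part (b) is free of $J$, $\Sigma$ and $\mathcal V$, and by Theorem 2 it cannot be replaced by anything below $1/2$. For two periods, part (c) is the familiar bias of analysis of covariance with nonequivalent groups (Lord, 1967).

For exchangeable $\Sigma$, parts (b) and (c) give a complete classification. **Among SW and PB designs with the four treatment effect structures, the unstructured mixed model has bounded bias exactly when the design is SW, $J\ge4$ and the effect is constant.** In the remaining cases, part (c) applies with the following choices, where $e_j$ is the $j$th coordinate vector:

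- $d=\mathbf 1-e_1$ in a PB design;
- $d=e_J$ in a SW design with duration-specific effects;
- $d=e_2$ in a SW design with period-specific or saturated effects, or with $J=3$ and a constant effect.

The explanation is a count of directions. A confounder adds variance along the single direction $\mathbf 1$. A wrong constant effect in a SW design adds within-cluster variance along $J-2$ directions. Once there are two such directions, a large error costs more likelihood than explaining away the confounder can recover.

## 7 Numerical illustration

Table 1 evaluates the closed forms in Theorems 1 and 2. No simulation is involved.

**Table 1.** Exact worst cases in a standard SW design.

| Periods $J$ | 3 | 4 | 5 | 6 | 8 | 12 |
|---|---|---|---|---|---|---|
| Variance ratio, FE-GLS to ME | 1.50 | 1.60 | 1.67 | 1.71 | 1.78 | 1.85 |
| Variance ratio, FE-OLS to ME | 1.50 | 1.60 | 1.67 | 1.77 | 2.44 | 3.91 |
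| Maximum bias $x^*$, nested-exchangeable ME | 0.379 | 0.409 | 0.427 | 0.439 | 0.454 | 0.469 |

The case study of Lee and Li (2026) has eight clusters and four steps. Consider an equal-size version with $m=8$, $J=5$ and a constant effect. Under randomization and B4, either FE estimator has a standard error at most $\sqrt{5/3}\approx1.29$ times that of the best mixed model. Under time-invariant confounding, the asymptotic bias of the nested-exchangeable model is at most $0.427\sqrt8\approx1.21$ model-based FE standard errors. With $m=100$, the first figure is unchanged and the second rises to $4.27$.

## 8 Discussion

The two possible errors scale differently. Using weighted fixed effects in a randomized SW trial costs less than a factor of two in variance, whatever the size of the trial. Using a standard mixed model in a confounded trial causes a bias that is bounded on the outcome scale but grows like $\sqrt m$ in standard errors. The case for fixed effects in CQTs therefore strengthens as the number of clusters grows. Bounded bias is not consistency, and moving to an unstructured covariance can remove the bound.

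The results have several limitations. They concern linear models, equal cluster-period sizes and a correct treatment effect structure. In particular, they do not cover the largest ME bias reported by Lee and Li (2026), which came from fitting a constant effect to time-varying effects. Apart from Proposition 1, they are large-sample statements. We do not claim that the constant in Theorem 3(b) is sharp, or that Theorem 2(a) is sharp outside the condition in part (b).

---

# Supplementary Materials

## A Proof of Lemma 1

Symmetry of $u$ holds because reversing time leaves $\Sigma$ unchanged. The other conclusions are weak inequalities, so they pass to positive definite limits. We may therefore assume that $\mu$ has finitely many atoms, all in $(0,1)$.

Extend the covariance to a convolution operator on $\ell^2(\mathbb Z)$. With $x=2-2\cos\phi$, the Fourier symbol of $r^{|d|}$ is $(1-r^2)/\{(1-r)^2+rx\}$. The covariance thus has symbol
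$$g(x)=\sum_{k=1}^K\frac{a_k}{x+t_k},$$
with $a_k>0$ and distinct $t_k>0$. Between consecutive poles, $g$ decreases from $+\infty$ to $-\infty$. Its $K-1$ zeros $-z_k$ are therefore negative and simple, with $g'(-z_k)<0$. Partial fractions give
$$\frac1{g(x)}=c_0+c_1x-\sum_{k=1}^{K-1}\frac{w_k}{x+z_k},\qquad c_1>0,\quad w_k>0 .$$

Each $1/(x+z_k)$ is a positive multiple of the symbol of $\rho_k^{|d|}$ for some $\rho_k\in(0,1)$. Hence the inverse operator $H$ has off-diagonal entries $-q(|j-l|)$, where
$$q(d)=c_11\{d=1\}+\sum_kw_k'\rho_k^d,\qquad w_k'>0 .$$
This function is nonnegative and convex on $d\ge1$. Every row of $H$ sums to $\delta=1/g(0)>0$.

Let $P=\{1,\dots,J\}$ and $O=\mathbb Z\setminus P$. By strict diagonal dominance, $H_{OO}^{-1}$ is given by a Neumann series with nonnegative entries, convergent on both $\ell^2$ and $\ell^\infty$. Block inversion gives
$$\Sigma^{-1}=H_{PP}-H_{PO}H_{OO}^{-1}H_{OP},$$
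whose off-diagonal entries are nonpositive.

Now use $H_{PP}\mathbf 1=\delta\mathbf 1-H_{PO}\mathbf 1$ and $H_{OP}\mathbf 1=\delta\mathbf 1-H_{OO}\mathbf 1$ to obtain
$$u_j=\delta+\delta\sum_{l\in O}q(|j-l|)\,(H_{OO}^{-1}\mathbf 1)_l .$$
For $l\in O$, the map $j\mapsto q(|j-l|)$ is nonnegative and convex on $P$. So is $u$. $\square$

## B Proof of Theorem 1

### B.1 Preliminary identities

Put $p=u/s$ and $k_j=\min(j-1,J-j)$. By Lemma 1, $p$ is a probability vector and a nonincreasing function of $k_j$. The symmetrization of a concave sequence $(f_j)$ is a nondecreasing function of $k_j$. Chebyshev's sum inequality therefore gives
$$\sum_jp_jf_j\le\frac1J\sum_jf_j\qquad\text{for concave }(f_j). \tag{4}$$
The matrix $\Sigma^{-1}-\mathrm{diag}(u)$ is symmetric, with zero row sums and nonpositive off-diagonal entries. Hence
$$\Sigma^{-1}\succeq\mathrm{diag}(u). \tag{5}$$

In a SW design, $\pi_j=(j-1)/(J-1)$ and $\Gamma_{jl}=\min(\pi_j,\pi_l)-\pi_j\pi_l$. Each row of $\Gamma$ is concave, being a tent of height $\lambda_j$ on a base of length $J-1$. Summation gives
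$$\sum_l\Gamma_{jl}=\frac{J-1}2\lambda_j,\qquad \mathrm{tr}\,\Gamma=\frac{J(J-2)}{6(J-1)},\qquad \mathrm{tr}(M\Gamma)=\frac{(J+1)(J-2)}{12(J-1)} . \tag{6}$$

### B.2 Parts (a) and (b)

Under either effect structure, $(\tilde Xb)_j=b_j\tilde D_j$, with all $b_j$ equal in the constant case. Suppose that $\sum_l\Gamma_{jl}p_l\le\varrho\lambda_j$ for every $j$, where $\varrho<1$. In SW and PB designs $\Gamma_{jl}\ge0$. Using $2b_jb_l\le b_j^2+b_l^2$ and then (5),
$$b^\top\mathcal I_Bb=\sum_{j,l}u_jp_l\Gamma_{jl}b_jb_l\le\sum_ju_jb_j^2\sum_l\Gamma_{jl}p_l\le\varrho\sum_ju_j\lambda_jb_j^2\le\varrho\,b^\top\mathcal I_{ME}b .$$
Thus $1+G\le1/(1-\varrho)$.

For the SW design, (4) and (6) give $\varrho=(J-1)/(2J)$. If period $J$ is discarded, apply Lemma 1 and (4) to the first $J-1$ periods. The row sums of $\Gamma$ are unchanged, so $\varrho=1/2$.

For equality, take $\Sigma=I$ and period-specific effects, and let $\lambda$ collect the positive $\lambda_j$. Then $\mathcal I_{ME}\mathbf 1=\lambda$, and (6) gives $\mathcal I_{FE}\mathbf 1=\frac{J+1}{2J}\lambda$. Hence
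$$\lambda^\top\mathcal I_{FE}^{-1}\lambda=\frac{2J}{J+1}\,\lambda^\top\mathcal I_{ME}^{-1}\lambda,$$
which is equality for the P-ATO. Multiplying the same two identities by $\mathbf 1^\top$ gives equality for the constant effect.

For the PB design, each nonzero row of $\Gamma$ equals the concave sequence $(0,1,\dots,1)/4$. So (4) gives $\varrho=(J-1)/J$. All inequalities above are equalities when $\Sigma=I$ and $b_j$ is constant.

For the XO design, $\tilde D$ changes sign under time reversal while $u$ does not. Hence $u^\top\tilde D=0$ and $G=0$.

### B.3 Part (c)

*Reduction to autoregressive covariances.* By the Cauchy–Schwarz inequality,
$$1/\mathcal I_{ME}(\Sigma)=\min\{E[a^\top\Sigma a]:\ a=a(Z),\ E[a^\top\tilde D]=1\}.$$
It follows that $1/\mathcal I_{ME}(\Sigma)\ge\int_{[0,1)}\mathcal I_{ME}(R_r)^{-1}\mu(dr)$. Also, $V_{OLS}$ is linear in $\Sigma$ and vanishes at $R_1$. It therefore suffices to bound the ratio at $\Sigma=R_r$ for $0\le r<1$.

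*Reduction to the endpoints.* Put $A=M\Gamma M$, and define $L$ by $f^\top Lf=\sum_j(f_{j+1}-f_j)^2$, with pseudoinverse $L^+$. Then
$$P_r:=(1-r^2)R_r^{-1}=rL+(1-r)^2I+r(1-r)(e_1e_1^\top+e_Je_J^\top).$$
The ratio at $R_r$ is $\mathrm{tr}(AP_r^{-1})\,\mathrm{tr}(\Gamma P_r)/(\mathrm{tr}A)^2$. Since $\lambda_1=\lambda_J=0$,
$$\mathrm{tr}(\Gamma P_r)=r\,\mathrm{tr}(\Gamma L)+(1-r)^2\,\mathrm{tr}\,\Gamma .$$

Let $0<r<1$. We have $P_r^{-1}\preceq\{rL+(1-r)^2I\}^{-1}$ and $A\mathbf 1=0$. Apply the inequality $1/(x+y)\le w^2/x+(1-w)^2/y$ to the nonzero eigenvalues of $L$ to get
$$\mathrm{tr}(AP_r^{-1})\le\frac{w^2}r\,\mathrm{tr}(AL^+)+\frac{(1-w)^2}{(1-r)^2}\,\mathrm{tr}A .$$
Choose $w=r\,\mathrm{tr}(\Gamma L)/\mathrm{tr}(\Gamma P_r)$. The ratio is then at most $wC_1+(1-w)C_0$, where
$$C_0=\frac{\mathrm{tr}\,\Gamma}{\mathrm{tr}A}=\frac{2J}{J+1},\qquad C_1=\frac{\mathrm{tr}(AL^+)\,\mathrm{tr}(\Gamma L)}{(\mathrm{tr}A)^2}.$$
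The value $C_0$ is attained at $r=0$. The value $C_1$ is the limit as $r\uparrow1$, because
$$MR_rM/(1-r^2)\to-\tfrac12M(|j-l|)_{jl}M=L^+ .$$

*Evaluation of $C_1$.* We have $\mathrm{tr}(\Gamma L)=\sum_j\mathrm{Var}(D_{j+1}-D_j)=(J-2)/(J-1)$. For $f\perp\mathbf 1$,
$$f^\top L^+f=\sum_{k=1}^{J-1}\Big(\sum_{j\le k}f_j\Big)^2 .$$
When $Z=l+1$, the $k$th partial sum of $MD$ is $-K_{kl}$, where $K_{kl}=\min(k,l)-kl/J$. With indices running over $1,\dots,J-1$, the formulas for sums of powers give
$$\sum_{k,l}K_{kl}^2=\frac{(J^2-1)(2J^2+7)}{180},\qquad \sum_k\Big(\sum_lK_{kl}\Big)^2=\sum_k\frac{k^2(J-k)^2}4=\frac{J(J^4-1)}{120}.$$
Consequently
$$\mathrm{tr}(AL^+)=\sum_k\mathrm{Var}(K_{k,Z-1})=\frac{(J+1)(J-2)(J^2-2J+7)}{360(J-1)} .$$
With (6), this yields $C_1=2(J^2-2J+7)/\{5(J+1)\}$. $\square$

## C Proofs of Theorem 2 and Proposition 1

In this appendix and the next, $\|\cdot\|_2$ is the $L^2$ norm of a scalar random variable, and
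$$a=\sqrt s\,\tilde\alpha,\qquad h=\tilde X^\top u/\sqrt s,\qquad y=y(b)=\|a-h^\top b\|_2 . \tag{7}$$
Since $E[hh^\top]=\mathcal I_B$, we have $\|h^\top b\|_2\le\sqrt G\,\|b\|_{FE}$.

### C.1 Theorem 2(a)

Here $W=M/\omega_0$, $u=\mathbf 1/\theta_0$ and $s=T/\theta_0$. With $v=\|b\|_{FE}/\sqrt\nu$, criterion (2) becomes
$$Q=\nu\log\omega+\frac{\nu\omega_0(1+v^2)}\omega+\log\theta+\frac{\theta_0(1+y^2)}\theta .$$
First ignore the constraint $\theta\ge\omega$. The optimal variances are $\omega=\omega_0(1+v^2)$ and $\theta=\theta_0(1+y^2)$. Up to a constant, the profile criterion is
$$F(b)=\nu f(v)+f(y),\qquad f(t)=\log(1+t^2).$$
It is coercive. Let $b$ be any global minimizer.

*Step 1: $v\le1$.* For all real $t$ and $\delta$,
$$f(t+\delta)-f(t)\le2\,\mathrm{arsinh}(|\delta|/2).$$
Indeed, the matrix $\left(\begin{smallmatrix}1&\delta\\0&1\end{smallmatrix}\right)$ maps $(t,1)^\top$ to $(t+\delta,1)^\top$ and has operator norm $\exp\{\mathrm{arsinh}(|\delta|/2)\}$.

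Suppose that $v>1$, and replace $b$ by $b/v^2$. This replaces $v$ by $1/v$, which lowers $\nu f(v)$ by $2\nu\log v$. It changes $y$ by at most $\sqrt{G\nu}\,(v-1/v)\le2\nu\sinh(\log v)$. So $f(y)$ rises by at most
$$2\,\mathrm{arsinh}\{\nu\sinh(\log v)\}<2\nu\log v,$$
where we used $\nu>1$. This contradicts minimality.

*Step 2: the first-order condition.* If $b\ne0$, the derivative of $t\mapsto F(tb)$ vanishes at $t=1$. Hence
$$\nu vf'(v)=\frac{2E[(a-h^\top b)\,h^\top b]}{1+y^2}\le f'(y)\sqrt{G\nu}\,v .$$
Thus $f'(v)\le\sqrt{G/\nu}\,f'(y)$, which also holds if $b=0$. The function $f'(t)=2t/(1+t^2)$ is at most $1$ and is strictly increasing on $[0,1]$. Together with Step 1, this gives
$$y\ge v\qquad\text{and}\qquad v\le v^*:=\frac{\sqrt{G/\nu}}{1+\gamma},$$
where $v^*$ is the root of $f'(v)=\sqrt{G/\nu}$ in $[0,1]$. The second inequality says that $\|b\|_{FE}\le x^*$.

*Step 3: the constraint.* Since $y\ge v$ and $\theta_0\ge\omega_0$, every unconstrained minimizer satisfies $\theta\ge\omega$. The constrained and unconstrained problems therefore have the same minimizers.

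### C.2 Theorem 2(b) and (c)

The case $G=0$ is immediate. Otherwise choose $b_0$ with $\|b_0\|_{FE}=1$ and $\mathcal I_Bb_0=G\,\mathcal I_{FE}b_0$. Define the confounder, as a function of $Z$, by
$$a=c\,h^\top b_0,\qquad c=x^*+G^{-1/2}.$$
Write $b=xb_0+b_\perp$ with $b_0^\top\mathcal I_{FE}b_\perp=0$. Then
$$\nu v^2=x^2+\|b_\perp\|_{FE}^2,\qquad y^2=G(c-x)^2+b_\perp^\top\mathcal I_Bb_\perp .$$
A minimizer must have $b_\perp=0$ and $x\ge0$, and part (a) gives $x\le x^*$. It remains to minimize
$$\varphi(x)=\nu f(x/\sqrt\nu)+f\{\sqrt G\,(c-x)\}$$
on $[0,x^*]$.

We have $\varphi'(x^*)=\sqrt\nu f'(v^*)-\sqrt Gf'(1)=0$. The function $f''(t)=2(1-t^2)/(1+t^2)^2$ is at least $-1/4$ everywhere and is strictly decreasing on $[0,1]$, with $f''(v^*)=\gamma(1+\gamma)$. So on $[0,x^*)$,
$$\varphi''>\gamma(1+\gamma)-G/4\ge0 .$$
Hence $\varphi'<0$ there, and the unique minimizer is $b=x^*b_0$. This proves (b).

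For (c), note that $\mathcal I_{FE}=E[\tilde X^\top M\tilde X]/\omega_0$ and $\mathcal I_B=E[\tilde X^\top(I-M)\tilde X]/\theta_0$. Passing from cluster-period means to individuals multiplies both expectations by $n$. The equality case of Theorem 1(a) therefore gives the stated $G$.

Since $G<1$ and $\nu\ge2$, we have $\gamma^2>1/2$, so both conditions hold. Finally, $x^*$ increases with $G$ and decreases with $\nu$. Substituting $G=(J-1)/(J+1)$ and $\nu=J-1$ gives the stated bound. $\square$

### C.3 Proposition 1

Evaluate $u$, $s$, $W$ and the information matrices at $\hat V$. Because allocation is balanced, the sample moments of $X$ equal its population moments. Let $\hat r_i$ be the ME residual vectors and put $\delta=\hat\Delta_{ME}-\hat\Delta_{FE}$. The two sets of normal equations are
$$\sum_i\tilde X_i^\top(W+uu^\top/s)\hat r_i=0,\qquad \sum_i\tilde X_i^\top W(\hat r_i+\tilde X_i\delta)=0 .$$
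Subtraction gives $m\,\mathcal I_{FE}\delta=\sum_ih_i\,u^\top\hat r_i/\sqrt s$.

Adding $\tau^2\mathbf 1\mathbf 1^\top$ to $\hat V$ cannot increase the likelihood. Differentiating at $\tau^2=0$ gives $\sum_i(u^\top\hat r_i)^2\le ms$. By the Cauchy–Schwarz inequality,
$$\|\delta\|_{FE}^2\le(\delta^\top\mathcal I_B\delta)^{1/2}\le\sqrt G\,\|\delta\|_{FE}.$$
Theorem 1(a), applied to $\hat V$, completes the proof. $\square$

## D Proof of Theorem 3

### D.1 Part (a)

We have $R_r\succeq\frac12(1-r)I$, and $R_r-\mathbf 1\mathbf 1^\top$ has operator norm at most $J^2(1-r)$. Hence
$$R_r\preceq\mathbf 1\mathbf 1^\top+J^2(1-r)I\preceq(1+4J^2)R_r .$$
Integrating over $r$, each $V\in\mathcal V$ has a companion $\bar V$ in the family (3) with $V\preceq\bar V\preceq(1+4J^2)V$. Thus $Q(b,\bar V)\le Q(b,V)+J\log(1+4J^2)$.

Below, $c$ and $C$ denote positive constants depending only on the design, the effect structure and $\Sigma$. Let $(b,V)$ minimize $Q$. Comparison with the candidate $(0,\,I+\mathrm{Var}(\alpha)\mathbf 1\mathbf 1^\top)$ gives
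$$Q(b,\bar V)\le\log\{1+\mathrm{Var}(\alpha)\}+C .$$

Write $\bar V=\omega M+\theta(I-M)$ and $U=\mathrm{tr}\{MS(b)\}$. Since $\theta\ge\omega$,
$$Q(b,\bar V)\ge(J-1)\log\omega+\frac U{2\omega}+\log\theta+\frac{\mathrm{tr}\,S(b)}{2\theta}\ge(J-1)\log U+\log\mathrm{tr}\,S(b)-C .$$
Nonsingularity of $\mathcal I_{FE}$ gives $\mathrm{tr}\,S(b)\ge U\ge c(1+|b|^2)$. The triangle inequality gives $\sqrt J\,\|\tilde\alpha\|_2\le\{\mathrm{tr}\,S(b)\}^{1/2}+C|b|$. Hence $\mathrm{tr}\,S(b)\ge c\{1+\mathrm{Var}(\alpha)\}$.

Combining these bounds yields $(J-1)\log(1+|b|^2)\le C$, uniformly in the confounder.

### D.2 Two lemmas for part (b)

Take a constant effect. Let $\kappa_1\ge\kappa_2\ge\dots\ge0$ be the eigenvalues of $W\Gamma$, whose sum is $\mathcal I_{FE}$.

**Lemma D.1.** *Suppose that $\kappa_2>0$ and $\det S(b)\le e^K\det S(0)$ for some $K\ge0$. Then*
$$b^2(\mathcal I_{FE}-\kappa_1)\le e^K(1+\mathcal I_B/\kappa_1)-1 .$$
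*If $K=0$, then also*
$$b^2\,\mathcal I_{FE}\le\max\Big\{4G,\ \frac{2\,\mathcal I_B}{\mathcal I_{FE}-\kappa_1}\Big\}.$$

*Proof.* Assume $b\neq0$ and put
$$t=b^2\kappa_1,\qquad w=b^2(\mathcal I_{FE}-\kappa_1),\qquad z=|b|\,\mathcal I_B^{1/2},\qquad \Pi=\prod_{k\ge2}(1+b^2\kappa_k).$$
Choose a matrix $B$ with $B\Sigma B^\top=I$ and first row $u^\top/\sqrt s$. Its remaining rows $B_1$ satisfy $B_1\mathbf 1=0$ and $B_1^\top B_1=W$. With $\zeta=B_1\tilde D$ and the notation (7), $BS(b)B^\top$ equals $I$ plus the covariance of $(a-bh,\,-b\zeta)$. The nonzero eigenvalues of $\mathrm{Cov}(\zeta)$ are the nonzero $\kappa_k$. Taking a Schur complement,
$$\frac{\det S(b)}{\det\Sigma}=\Pi\,(1+t)\min_g\big\{1+|g|^2+\|a-bh-b\,g^\top\zeta\|_2^2\big\}.$$

For every $g$ we have $y\le\|a-bh-b\,g^\top\zeta\|_2+\sqrt t\,|g|$. By the Cauchy–Schwarz inequality, the minimum is at least $1+y^2/(1+t)$. Also, $\det S(0)/\det\Sigma=1+\|a\|_2^2\le1+(y+z)^2$. Therefore
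$$\Pi\,(1+t+y^2)\le e^K\{1+(y+z)^2\}. \tag{8}$$
The first claim follows from $(y+z)^2\le(y^2+t)(1+z^2/t)$ and $\Pi\ge1+w$.

Now let $K=0$ and put $q=\Pi-1\ge w>0$. Then (8) is a quadratic inequality in $y$ with positive leading coefficient. Its discriminant must be nonnegative, which rearranges to
$$qt+\frac{q^2}{1+q}\le z^2 . \tag{9}$$

If $w\le t$, then $\kappa_1\ge\mathcal I_{FE}/2$. Inequality (9) gives $wt\le z^2$, and so $b^2\mathcal I_{FE}\le2\mathcal I_B/(\mathcal I_{FE}-\kappa_1)$.

If instead $\delta=w-t>0$, expand $\Pi$ through second order. Since each $b^2\kappa_k\le t$,
$$q\ge w+\tfrac12(w^2-tw)\ge\delta+\tfrac12\delta^2 .$$
This implies $q^2/(1+q)\ge\delta^2/4$. Then (9) gives $z^2\ge wt+\delta^2/4=(w+t)^2/4$, that is, $b^2\mathcal I_{FE}\le4G$. $\square$

**Lemma D.2.** *In a SW design with $J\ge4$, under B4, $\mathcal I_B\le2(\mathcal I_{FE}-\kappa_1)$.*

*Proof.* Both $W$ and $\Gamma$ commute with time reversal. Write $\Gamma=\Gamma^++\Gamma^-$ for its parts on the symmetric and antisymmetric subspaces. The spectrum of $W\Gamma$ splits accordingly, so
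$$\mathcal I_{FE}-\kappa_1\ge\min\{\mathrm{tr}(W\Gamma^+),\ \mathrm{tr}(W\Gamma^-)\}.$$
With $p$ and $k_j$ as in Appendix B.1, direct calculation gives
$$\Gamma^+_{jl}=\frac{\min(k_j,k_l)}{2(J-1)},\qquad \Gamma^-_{jj}=\frac{k_j}{2(J-1)}\Big(1-\frac{2k_j}{J-1}\Big).$$

Define $\beta(p)=p^\top\Gamma^+p$ and $\ell^\pm(p)=\sum_jp_j\Gamma^\pm_{jj}$. Since $p$ is symmetric, $\mathcal I_B=s\beta$. Inequality (5) gives $\mathrm{tr}(W\Gamma^+)\ge s(\ell^+-\beta)$ and $\mathrm{tr}(W\Gamma^-)\ge s\ell^-$. It therefore suffices to prove
$$3\beta(p)\le2\ell^+(p)\qquad\text{and}\qquad\beta(p)\le2\ell^-(p). \tag{10}$$

The function $\beta$ is convex and $\ell^\pm$ are linear. Also, $p$ is a mixture of uniform distributions on the sets $\{j:k_j\le k\}$, for integers $0\le k\le(J-1)/2$. So we need only check (10) for these distributions.

If $2k+1\le J-1$, then $k_j$ is uniform on $\{0,\dots,k\}$. After multiplication by $2(J-1)$, the values of $\beta$, $\ell^+$ and $\ell^-$ are respectively
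$$\frac{k(2k+1)}{6(k+1)}\le\frac k3,\qquad \frac k2,\qquad \frac k2-\frac{k(2k+1)}{3(J-1)}\ge\frac k6 .$$
These satisfy (10).

Otherwise $J=2k+1\ge5$ and the distribution is uniform on all periods. Using (6),
$$\beta=\frac{J-2}{12J},\qquad \ell^+=\frac{J-1}{8J},\qquad \ell^-=\frac{(J-3)(J+1)}{24J(J-1)} .$$
The first inequality in (10) is immediate, and the second is equivalent to $J\ge5$. $\square$

### D.3 Part (b)

Differences between successive SW sequences are $e_2,\dots,e_{J-1}$, and the kernel of $W$ is spanned by $\mathbf 1$. So $W\Gamma$ has rank $J-2\ge2$, and $\kappa_2>0$.

The quantity $Q(b,V)-\log\det S(b)-J$ is twice the Kullback–Leibler divergence of $N(0,S(b))$ from $N(0,V)$. Let $K$ be twice the divergence of $N(0,\Sigma)$ from $N(0,V_0)$, which does not involve the confounder. Adding the same independent Gaussian vector to both distributions cannot increase the divergence. Hence, at any minimizer,
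$$\log\det S(\underline b)+J\le Q(\underline b,\underline V)\le Q\big(0,\,V_0+\mathrm{Var}(\alpha)\mathbf 1\mathbf 1^\top\big)\le\log\det S(0)+J+K .$$
The first part of Lemma D.1 now shows that the maximum bias is finite.

If $V_0=\Sigma$, then $K=0$. Under B4, Theorem 1(a) gives $4G<4$, and Lemma D.2 gives $2\mathcal I_B/(\mathcal I_{FE}-\kappa_1)\le4$. The second part of Lemma D.1 then yields $\|\underline b\|_{FE}\le2$.

### D.4 Part (c)

Rescale so that $\mathrm{Var}(\xi)=1$, and take $\alpha=c\,\xi$ with $c>0$. Profiling out an unstructured $V$ leaves $\log\det\{I+N(b)\}$, up to a constant, where
$$N(b)=\Sigma^{-1/2}\,\mathrm{Cov}(\alpha\mathbf 1-Xb)\,\Sigma^{-1/2}.$$
We have $\det(I+N)\ge1+\mathrm{tr}\,N$, with equality when $N$ has rank at most one. Since $\mathrm{tr}\,N(b)\ge\|b\|_{FE}^2$, a minimizer exists.

At $b=c\,b_0\,(d^\top u)/(d^\top\Sigma^{-1}d)$, the matrix $N(b)$ has rank at most one and trace $c^2s\eta^2$, where
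$$\eta=\Big\{1-\frac{(d^\top u)^2}{s\,d^\top\Sigma^{-1}d}\Big\}^{1/2}<1 .$$
Every minimizer therefore satisfies $\mathrm{tr}\,N(\underline b)\le c^2s\eta^2$. The triangle inequality gives $\{\mathrm{tr}\,N(\underline b)\}^{1/2}\ge c\sqrt s-(\underline b^\top\mathcal I_{ME}\,\underline b)^{1/2}$. Consequently
$$(\underline b^\top\mathcal I_{ME}\,\underline b)^{1/2}\ge(1-\eta)\,c\sqrt s,$$
which diverges as $c\to\infty$. $\square$
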